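\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,bm,enumitem}

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\CC}{{\mathbb{C}}}
\newcommand{\asto}{\overset{\rm a.s.}{\longrightarrow}}
\newcommand{\ntr}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Large Dimensional Equivalents of Robust Shrinkage Covariance Matrix Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Couillet and McKay showed that, for elliptical samples whose number and dimension grow proportionally, two shrinkage versions of Tyler's M-estimator approach explicit affine functions of a sample covariance matrix. The convergence is almost sure, in spectral norm, and uniform in the shrinkage parameter. This article gives one short proof of both results. We show that a matrix which almost solves either fixed-point equation is close to the exact solution, whatever the samples. It then suffices to insert the claimed equivalent in the equation, so that no probabilistic analysis of the estimators themselves is needed. The only probabilistic results we quote are two standard Gaussian tail bounds.
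\end{abstract}

\end{frontmatter}

\section{Introduction}

In finance, biology, and array processing, an $N\times N$ covariance matrix must often be estimated from samples $x_1,\ldots,x_n$ that are heavy-tailed and no more numerous than their dimension. Tyler's M-estimator \citep{TYL87} answers the first difficulty and linear shrinkage \citep{LED04} the second. Two estimators combine these remedies: the Abramovich--Pascal estimate $\hat C_N(\rho)$ \citep{ABR07,PAS14} and the trace-normalized Chen estimate $\check C_N(\rho)$ \citep{CHE11}, where $\rho$ is the amount of shrinkage. Both are defined only through fixed-point equations. The main result of \citet{COU14} is that, as $N,n\to\infty$ with $N/n\to c\in(0,\infty)$, each may be replaced by an explicit random matrix, uniformly in $\rho$. This is what allows $\rho$ to be optimized.

Their proof adapts the method of \citet{COU15}. It orders $n$ leave-one-out quadratic forms of the unknown estimator, and excludes deviations of the extreme ones by contradiction along subsequences, using limits quoted from random matrix theory. The Chen estimate needs a second, longer argument, because its normalization couples the smallest and largest forms. Later analyses also work with the $n$ sample weights. \citet{ZHA16}, for Tyler's estimator, and \citet{GOE20}, for $\hat C_N(\rho)$ under strong enough regularization, locate the weights by perturbing an approximate solution of their equations. \citet{ROM23} obtain non-asymptotic bounds on the weights of $\hat C_N(\rho)$ for broad classes of distributions, with $\rho$ fixed and a bound on the normalized trace of the inverse population matrix. \citet{LOU22} use a contraction argument for bounded weight functions, which excludes Tyler's. These results do not cover the Chen estimate, for which we know of no proof besides the original one.

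The present article compares matrices rather than weights. Our contributions are the following:
\begin{itemize}
	\item we bound the distance from any positive definite matrix to $\hat C_N(\rho)$ or $\check C_N(\rho)$ by the error that this matrix leaves in the fixed-point equation; the bound is deterministic and comes from evaluating a matrix inequality at two vectors;
	\item we check, by one resolvent computation common to both estimators, that this error vanishes for the equivalents of \citet{COU14};
	\item we deduce both of their theorems in full, with no ordering of the weights, no extraction of subsequences, and no appeal to a limit theorem for sample covariance matrices.
\end{itemize}

The ingredients have antecedents. Comparing two solutions through an extreme eigenvalue of one relative to the other is a classical way to prove uniqueness of M-estimators of scatter \citep{MAR76,TYL87}. It is also a basic device of nonlinear Perron--Frobenius theory \citep{LEM12}, a theory that \citet{CHE11} used to show that their estimator is well defined. The plan of checking a candidate and then invoking stability is that of \citet{ZHA16} and \citet{GOE20}, and our resolvent computation is the method of \citet{SIL95} on the negative real axis. What we add is that the uniqueness argument, applied to an approximate solution, already gives all the stability required, with or without trace normalization.

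Section~\ref{sec:results} states the two theorems and the two lemmas from which they follow. Section~\ref{sec:shrink} recovers the additional estimate needed for optimal shrinkage. Section~\ref{sec:conclusion} discusses the scope of the method, and Section~\ref{sec:proofs} contains the proofs.

{\it General notations:} We write $X^*$ for the adjoint of $X$, $\Vert\cdot\Vert$ for the Euclidean and spectral norms, and $\ntr{X}=\frac1N\tr X$. For Hermitian matrices, $X\preceq Y$ means that $Y-X$ is nonnegative definite. Almost sure convergence is written $\asto$.

\section{Main results}
\label{sec:results}

We work in the model of \citet{COU14}. The real and complex cases are treated together.

\begin{assumption}[Growth rate]
	\label{ass:c}
	The ratio $c_N=N/n$ tends to $c\in(0,\infty)$ as $N\to\infty$.
\end{assumption}

\begin{assumption}[Population model]
	\label{ass:x}
	The samples are $x_i=\sqrt{\tau_i}z_i\in\CC^N$ (or $\RR^N$), with $\tau_i>0$ and $z_i=A_Ny_i$, where
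	\begin{enumerate}[label=\alph*.]
		\item $y_1,\ldots,y_n$ are independent and uniform on the sphere of radius $\sqrt{\bar N}$ in $\CC^{\bar N}$ (or $\RR^{\bar N}$), $\bar N\geq N$, and $A_N$ is a deterministic $N\times\bar N$ matrix;
		\item $C_N=A_NA_N^*$ satisfies $\ntr{C_N}=1$ and $\limsup_N\Vert C_N\Vert<\infty$;
		\item the empirical eigenvalue distribution $\nu_N$ of $C_N$ has a weak limit $\nu$.
	\end{enumerate}
\end{assumption}

The measures $\nu_N$ are supported in a common compact set, so $\int t\,\nu(dt)=1$ and $\nu(\{0\})<1$. Almost surely no $z_i$ vanishes, which we assume throughout. For $X$ positive definite and $\rho\in(0,1]$, put
\begin{align*}
	W_N=\frac1n\sum_{i=1}^nz_iz_i^*,\quad
	\Phi(X)=\frac1n\sum_{i=1}^n\frac{x_ix_i^*}{\frac1Nx_i^*X^{-1}x_i},\quad
	\Psi_\rho(X)=(1-\rho)\Phi(X)+\rho I_N.
\end{align*}
The map $\Phi$ is unchanged if each $x_i$ is replaced by $z_i$.

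\begin{theorem}[Abramovich--Pascal Estimate]
	\label{th:AP}
	Under Assumptions~\ref{ass:c} and \ref{ass:x}, for each $\rho\in(\nu(\{0\}),1]$ the equation
	\begin{align*}
		1=\int\frac{t}{\hat\gamma\rho+(1-\rho)t}\nu(dt)
	\end{align*}
	has a unique positive root $\hat\gamma(\rho)$, which is continuous in $\rho$. Let $\rho_0=\max\{\nu(\{0\}),1-c^{-1}\}$, $\varepsilon\in(0,1-\rho_0)$, and $\hat{\mathcal R}_\varepsilon=[\rho_0+\varepsilon,1]$. Almost surely, for all large $N$, the equation $X=\Psi_\rho(X)$ has a unique positive definite solution $\hat C_N(\rho)$ for every $\rho\in\hat{\mathcal R}_\varepsilon$, and
	\begin{align*}
		\sup_{\rho\in\hat{\mathcal R}_\varepsilon}\left\Vert\hat C_N(\rho)-\hat S_N(\rho)\right\Vert\asto0,
		\qquad
		\hat S_N(\rho)=\frac1{\hat\gamma(\rho)}\frac{1-\rho}{1-(1-\rho)c}W_N+\rho I_N.
	\end{align*}
\end{theorem}
\begin{proof}
	See Section~\ref{sec:proof_AP}.
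\end{proof}

\begin{theorem}[Chen Estimate]
	\label{th:Chen}
	For $x>0$ and $\rho\in(0,1]$, let
	\begin{align*}
		F(x;\rho)=\frac12(\rho-c(1-\rho))+\sqrt{\frac14(\rho-c(1-\rho))^2+\frac{1-\rho}x}.
	\end{align*}
	Under Assumptions~\ref{ass:c} and \ref{ass:x}, for each $\rho\in(0,1]$ the equation
	\begin{align*}
		1=\int\frac{t}{\check\gamma\rho+\frac{1-\rho}{(1-\rho)c+F(\check\gamma;\rho)}t}\nu(dt)
	\end{align*}
	has a unique positive root $\check\gamma(\rho)$, which is continuous in $\rho$, and the equation $X=\Psi_\rho(X)/\ntr{\Psi_\rho(X)}$ has a unique positive definite solution $\check C_N(\rho)$. Let $\varepsilon\in(0,1)$, $\check{\mathcal R}_\varepsilon=[\varepsilon,1]$, and $T_\rho=\rho\check\gamma(\rho)F(\check\gamma(\rho);\rho)$. Then
	\begin{align*}
		\sup_{\rho\in\check{\mathcal R}_\varepsilon}\left\Vert\check C_N(\rho)-\check S_N(\rho)\right\Vert\asto0,
		\qquad
		\check S_N(\rho)=\frac{(1-\rho)W_N+T_\rho I_N}{1-\rho+T_\rho}.
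	\end{align*}
\end{theorem}
\begin{proof}
	See Section~\ref{sec:proof_Chen}.
\end{proof}

These are Theorems~1 and 2 of \citet{COU14}. That article has a further nondegeneracy condition on $\nu$, which it uses in the form $\nu(\{0\})=0$. In that case $\rho_0=\max\{0,1-c^{-1}\}$, and our ranges of $\rho$ and $\varepsilon$ are exactly theirs. We also allow an atom at zero. The restriction $\rho>\nu(\{0\})$ is then necessary for $\hat\gamma(\rho)$ to exist.\footnote{For samples in general position, $\hat C_N(\rho)$ is known to exist at every finite $N$ for all $\rho\in(\max\{0,1-c_N^{-1}\},1]$ \citep{PAS14,OLL14}. \citet{COU14} quote this fact. We do not use it.}

Both estimators solve an equation of the form $\Psi_\rho(X)=\lambda X$. For the first, $\lambda=1$ is prescribed. For the second, $\lambda$ is unknown and $\tr X$ is prescribed. The first lemma shows that the equation is stable under either constraint.

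\begin{lemma}[Stability]
	\label{lem:stability}
	Let $x_1,\ldots,x_n$ be any nonzero vectors, $\rho\in(0,1]$, and $\lambda,\mu>0$. Let $X$ and $S$ be positive definite with $\Psi_\rho(X)=\lambda X$, and put $E=\mu S-\Psi_\rho(S)$. Then
	\begin{align}
		\label{eq:sandwich}
		(1-\delta)X\preceq S\preceq(1+\delta)X
	\end{align}
	holds in each of the following cases:
	\begin{enumerate}[label=(\roman*)]
		\item $\lambda=\mu$, with $\delta=\Vert E\Vert/\rho$;
		\item $\tr X=\tr S$, with $\delta=(1+\Vert S\Vert\Vert S^{-1}\Vert)\Vert E\Vert/\rho$.
	\end{enumerate}
	In either case, $\Vert X-S\Vert\leq\frac{\delta}{1-\delta}\Vert S\Vert$ if $\delta<1$.
\end{lemma}
\begin{proof}
	See Section~\ref{sec:proof_stability}.
\end{proof}

The second lemma gives a family of approximate solutions which contains both $\hat S_N(\rho)$ and $\check S_N(\rho)$. It involves explicit matrices only.

\begin{lemma}[Approximate Solutions]
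	\label{lem:approx}
	Let $\mathcal R\subset(0,1]$ be compact, and let $\gamma$ and $f$ be positive continuous functions of $\rho\in\mathcal R$ such that, with $\mu=f+(1-\rho)c$,
	\begin{align}
		\label{eq:gamma}
		1=\int\frac{t}{\gamma\rho+(1-\rho)t/\mu}\nu(dt).
	\end{align}
	Put $S_N(\rho)=\frac1\mu\big(\frac{1-\rho}{\gamma f}W_N+\rho I_N\big)$. Under Assumptions~\ref{ass:c} and \ref{ass:x}, $\Vert S_N(\rho)\Vert$ and $\Vert S_N(\rho)^{-1}\Vert$ are almost surely bounded uniformly in $N$ and $\rho$, and
	\begin{align}
		\sup_{\rho\in\mathcal R}\max_{1\leq i\leq n}\left|\frac1Nz_i^*S_N(\rho)^{-1}z_i-\gamma f\right|&\asto0, \label{eq:forms}\\
		\sup_{\rho\in\mathcal R}\left\Vert\mu S_N(\rho)-\Psi_\rho(S_N(\rho))\right\Vert&\asto0. \label{eq:residual}
	\end{align}
\end{lemma}
\begin{proof}
	See Section~\ref{sec:proof_approx}.
\end{proof}

\section{Application to optimal shrinkage}
\label{sec:shrink}

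\citet{COU14} use Theorems~\ref{th:AP} and \ref{th:Chen} to find the value of $\rho$ that minimizes the limiting Frobenius loss. To estimate this value from the data (their Proposition~2), they also need the limit of the sample weights, which they take from within their proof of Theorem~\ref{th:Chen}. The present argument gives this limit too, so it can replace the original proof in that application.

\begin{corollary}[Sample Weights]
	\label{cor:weights}
	With the assumptions and notation of Theorems~\ref{th:AP} and \ref{th:Chen},
	\begin{align*}
		\sup_{\rho\in\hat{\mathcal R}_\varepsilon}\max_{1\leq i\leq n}\left|\frac{x_i^*\hat C_N(\rho)^{-1}x_i}{\Vert x_i\Vert^2}-(1-(1-\rho)c)\hat\gamma(\rho)\right|&\asto0,\\
		\sup_{\rho\in\check{\mathcal R}_\varepsilon}\max_{1\leq i\leq n}\left|\frac{x_i^*\check C_N(\rho)^{-1}x_i}{\Vert x_i\Vert^2}-\frac{T_\rho}\rho\right|&\asto0.
	\end{align*}
\end{corollary}
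\begin{proof}
	See Section~\ref{sec:proof_weights}.
\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}

The implicit definition of the estimators is handled by two properties of Tyler's map $\Phi$: it is order preserving and homogeneous. The law of the samples enters only through the estimates \eqref{eq:norm} and \eqref{eq:trace} below. Both theorems therefore extend to any other model of nonzero samples that satisfies these estimates, with $c_N$ and $C_N$ as above.

The bound of Lemma~\ref{lem:stability} degrades like $1/\rho$, so the method, like the original one, does not reach Tyler's unregularized estimator. For that case, and for finite sample bounds on $\hat C_N(\rho)$, see \citet{ROM23}.

\section{Proofs}
\label{sec:proofs}

After some preliminaries, we derive the theorems from the two lemmas, and then prove the lemmas and the corollary. We write $C$, $W$, $I$ for $C_N$, $W_N$, $I_N$. The symbols $o(1)$ and $O(1)$ are meant almost surely as $N\to\infty$, and uniformly in the sample index $i$.

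\subsection{Some preliminaries}
\label{sec:prelim}

\subsubsection{Two estimates on the samples}

We quote two tail bounds, in which $K,\kappa>0$ are absolute constants. If $g$ is a standard Gaussian vector of dimension $m$, $M$ is deterministic with $\Vert M\Vert\leq1$, and $t\in(0,1]$, then
\begin{align*}
	P\left(|g^*Mg-\tr M|>tm\right)\leq Ke^{-\kappa t^2m}
\end{align*}
\citep[Theorem~1.1]{RUD13}. If $G$ is an $N\times n$ matrix with independent standard Gaussian entries, then
\begin{align*}
	P\left(\Vert G\Vert>K(\sqrt N+\sqrt n)\right)\leq Ke^{-n}
\end{align*}
\citep[Theorem~II.13]{DAV01}. The complex versions follow by separating real and imaginary parts.

Enlarging the probability space if needed, write $y_i=r_i\tilde y_i$, where the $\tilde y_i$ are independent standard Gaussian vectors and $r_i=\sqrt{\bar N}/\Vert\tilde y_i\Vert$. Write also $A_N=C^{1/2}U$ with $UU^*=I$. Then $z_i=r_iC^{1/2}g_i$, where the $g_i=U\tilde y_i$ are independent standard Gaussian vectors of dimension $N$. The first tail bound, a union bound over $i$, and the Borel--Cantelli lemma give $r_i=1+o(1)$. The second tail bound then gives
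\begin{align}
	\label{eq:norm}
	\Vert W\Vert=O(1).
\end{align}
Let $M_1,\ldots,M_n$ be matrices with norms bounded by a deterministic constant, each $M_i$ depending only on $(z_j)_{j\neq i}$. Applying the first tail bound in the same way to $g_i$, conditionally on $M_i$, gives
\begin{align}
	\label{eq:trace}
	\frac1Nz_i^*M_iz_i=\ntr{CM_i}+o(1).
\end{align}
In particular, $\frac1N\Vert z_i\Vert^2=1+o(1)$ and $\ntr W=1+o(1)$.

\subsubsection{The functions $\hat\gamma$ and $\check\gamma$}

Both scalar equations read $H(x,\rho)=1$, where
\begin{align*}
	H(x,\rho)=\int\frac{t}{x\rho+(1-\rho)t/m(x,\rho)}\nu(dt),\qquad x>0,\quad\rho\in(0,1],
\end{align*}
with $m=1$ in Theorem~\ref{th:AP} and $m=(1-\rho)c+F(x;\rho)$ in Theorem~\ref{th:Chen}. In both cases $m$ is positive, continuous, and nonincreasing in $x$. Hence $H$ is continuous and strictly decreasing in $x$. Also $H(x,\rho)\leq1/(x\rho)$, with equality if $\rho=1$. If $\rho<1$, monotone convergence shows that $H(0^+,\rho)$ equals $(1-\nu(\{0\}))/(1-\rho)$ in the first case and $+\infty$ in the second. There is thus a unique root $\gamma(\rho)$ for exactly the stated values of $\rho$. It is continuous because, for small $\eta>0$, the inequalities $H(\gamma(\rho)-\eta,\rho')>1>H(\gamma(\rho)+\eta,\rho')$ hold at $\rho'=\rho$, and so for all $\rho'$ near $\rho$.

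\subsubsection{The map $\Phi$}

Since inversion reverses the order of positive definite matrices,
\begin{align}
	\label{eq:monotone}
	X\preceq Y\ \Rightarrow\ \Phi(X)\preceq\Phi(Y),\qquad\Phi(sX)=s\Phi(X)\quad(s>0).
\end{align}

\subsection{Proof of Theorem~\ref{th:AP}}
\label{sec:proof_AP}

Apply Lemma~\ref{lem:approx} on $\hat{\mathcal R}_\varepsilon$ with $\gamma=\hat\gamma(\rho)$ and $f=1-(1-\rho)c>0$. Then $\mu=1$ and $S_N=\hat S_N$, so $E=\hat S_N-\Psi_\rho(\hat S_N)$ satisfies $\sup_\rho\Vert E\Vert=o(1)$. By Lemma~\ref{lem:stability}(i), any solution of $X=\Psi_\rho(X)$ satisfies $\Vert X-\hat S_N\Vert=o(1)$, uniformly in $\rho$. Applied to two exact solutions, the same lemma shows that they coincide.

It remains to see that a solution exists. For all large $N$ we have $\Vert E\Vert\leq\rho/2$ throughout $\hat{\mathcal R}_\varepsilon$, and then
\begin{align*}
	\Psi_\rho(2\hat S_N)=2\hat S_N-2E-\rho I\preceq2\hat S_N.
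\end{align*}
Also $\rho I\preceq\Psi_\rho(\rho I)$ and $\rho I\preceq2\hat S_N$. By \eqref{eq:monotone}, the iterates of $\Psi_\rho$ started at $\rho I$ increase and stay below $2\hat S_N$. They converge to a solution.\qed

\subsection{Proof of Theorem~\ref{th:Chen}}
\label{sec:proof_Chen}

The solutions of the fixed-point equation are the positive definite $X$ with $\ntr X=1$ and $\Psi_\rho(X)=\lambda X$ for some $\lambda>0$. By Lemma~\ref{lem:stability}(ii) with $E=0$, there is at most one. For any positive definite $X$ with $\ntr X=1$, we have $\ntr{\Phi(X)}\leq\Vert X\Vert\leq N$, so $\ntr{\Psi_\rho(X)}\leq N$. The continuous map $X\mapsto\Psi_\rho(X)/\ntr{\Psi_\rho(X)}$ therefore sends the compact convex set $\{X\succeq\frac\rho NI:\ntr X=1\}$ into itself, and Brouwer's theorem gives a solution.

Apply Lemma~\ref{lem:approx} on $\check{\mathcal R}_\varepsilon$ with $\gamma=\check\gamma(\rho)$ and $f=F(\gamma;\rho)>0$. The definition of $F$ gives $f^2=(\rho-c(1-\rho))f+(1-\rho)/\gamma$, that is, $\mu\gamma f=1-\rho+T_\rho$. Hence $S_N=\check S_N$, and $E=\mu\check S_N-\Psi_\rho(\check S_N)$ satisfies $\sup_\rho\Vert E\Vert=o(1)$.

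Let $s=\ntr{\check S_N}$, so that $|s-1|\leq|\ntr W-1|=o(1)$. The matrix $S=\check S_N/s$ has the same trace as $\check C_N$, and by homogeneity
\begin{align*}
	\mu S-\Psi_\rho(S)=\frac{E+(1-s)\rho I}s.
\end{align*}
Uniformly in $\rho$, this has norm $o(1)$, while $\Vert S\Vert$ and $\Vert S^{-1}\Vert$ are $O(1)$. Lemma~\ref{lem:stability}(ii) gives $\sup_\rho\Vert\check C_N-S\Vert=o(1)$. Since $\sup_\rho\Vert S-\check S_N\Vert=o(1)$, the theorem follows.\qed

\subsection{Proof of Lemma~\ref{lem:stability}}
\label{sec:proof_stability}

Let $a$ and $b$ be the minimum and maximum of $w^*Sw/w^*Xw$ over unit vectors $w$, attained at $u$ and $v$ respectively. Then $aX\preceq S\preceq bX$, so $a\Phi(X)\preceq\Phi(S)\preceq b\Phi(X)$ by \eqref{eq:monotone}. After multiplication by $1-\rho$, this reads
\begin{align*}
	a(\lambda X-\rho I)\preceq\mu S-E-\rho I\preceq b(\lambda X-\rho I).
\end{align*}
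Evaluate the left inequality at $u$ and the right one at $v$. As $au^*Xu=u^*Su$ and $bv^*Xv=v^*Sv$, we get
\begin{align}
	\label{eq:two}
	\rho(1-a)\leq\Vert E\Vert+(\mu-\lambda)u^*Su,\qquad
	\rho(b-1)\leq\Vert E\Vert-(\mu-\lambda)v^*Sv.
\end{align}
In case (i), this proves \eqref{eq:sandwich}. In case (ii), equality of the traces forces $a\leq1\leq b$. Both left-hand sides in \eqref{eq:two} are then nonnegative, whence $|\mu-\lambda|\leq\Vert E\Vert\Vert S^{-1}\Vert$. Inserting this bound in \eqref{eq:two} proves \eqref{eq:sandwich}. Finally, \eqref{eq:sandwich} implies $\Vert X-S\Vert\leq\delta\Vert X\Vert$ and $(1-\delta)\Vert X\Vert\leq\Vert S\Vert$.\qed

\subsection{Proof of Lemma~\ref{lem:approx}}
\label{sec:proof_approx}

Define the following continuous functions of $\rho$:
\begin{align*}
	q=\gamma f,\qquad\alpha=\frac{1-\rho}{\mu q},\qquad\beta=\frac\rho\mu,\qquad k=\frac f\mu=1-c\alpha q.
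\end{align*}
Then $S_N=\alpha W+\beta I$ with $\alpha\geq0$ and $\min_{\mathcal R}\beta>0$, so the norm bounds follow from \eqref{eq:norm}. Put
\begin{align*}
	Q=S_N^{-1},\quad R=(\alpha kC+\beta I)^{-1},\quad q_i=\frac1Nz_i^*Qz_i,\quad\bar q=\frac1n\sum_{i=1}^nq_i=\ntr{QW}.
\end{align*}

We first fix $\rho$ and show that $q_i=q+o(1)$. By Assumption~\ref{ass:x} and \eqref{eq:gamma},
\begin{align}
	\label{eq:det}
	k\ntr{CR}=q\int\frac{t}{\gamma\rho+(1-\rho)t/\mu}\nu_N(dt)=q+o(1).
\end{align}
The matrix $Q_i=(S_N-\frac\alpha nz_iz_i^*)^{-1}$ depends only on $(z_j)_{j\neq i}$, and $0\preceq Q\preceq Q_i\preceq\beta^{-1}I$. The identity $Q_i-Q=\frac\alpha nQ_iz_iz_i^*Q$ shows that $Q_i-Q$ has rank at most one and that $Qz_i=(1-c_N\alpha q_i)Q_iz_i$. For $D=I$ or $D=R$, the rank bound gives $\ntr{CDQ_i}=\ntr{CDQ}+o(1)$. Since $q_i=O(1)$, \eqref{eq:trace} with $M_i=DQ_i$ yields
\begin{align}
	\label{eq:loo}
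	\frac1Nz_i^*DQz_i=(1-c_N\alpha q_i)\ntr{CDQ}+o(1).
\end{align}

Take $D=I$ in \eqref{eq:loo}. This gives $q_i=\ntr{CQ}/(1+c_N\alpha\ntr{CQ})+o(1)$. The main term does not depend on $i$, so $q_i=\bar q+o(1)$.

Take next $D=R$ in \eqref{eq:loo} and average over $i$. This gives
\begin{align*}
	\ntr{WRQ}=(1-c_N\alpha\bar q)\ntr{CRQ}+o(1).
\end{align*}
Now $QW-kCR=\beta Q(W-kC)R$, as one sees by multiplying by $Q^{-1}$ on the left and by $R^{-1}$ on the right. Taking normalized traces, and using \eqref{eq:det} and $k=1-c_N\alpha q+o(1)$, we obtain
\begin{align*}
	\bar q-q&=\beta\left(\ntr{WRQ}-k\ntr{CRQ}\right)+o(1)\\
	&=-c_N\alpha\beta\ntr{CRQ}\,(\bar q-q)+o(1).
\end{align*}
Both $CR$ and $Q$ are nonnegative definite, so $\ntr{CRQ}\geq0$. Hence $\bar q=q+o(1)$, and so $q_i=q+o(1)$.

We now let $\rho$ vary. By the resolvent identity,
\begin{align*}
	|q_i(\rho)-q_i(\rho')|\leq\frac{\Vert z_i\Vert^2}N\,\frac{\Vert W\Vert\,|\alpha(\rho)-\alpha(\rho')|+|\beta(\rho)-\beta(\rho')|}{(\min_{\mathcal R}\beta)^2}.
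\end{align*}
Almost surely, the functions $\rho\mapsto\max_i|q_i(\rho)-q(\rho)|$, indexed by $N$, are therefore equicontinuous and tend to zero on a countable dense subset of $\mathcal R$. They thus tend to zero uniformly, which is \eqref{eq:forms}. Finally,
\begin{align*}
	\left\Vert\mu S_N-\Psi_\rho(S_N)\right\Vert
	=\left\Vert\frac{1-\rho}n\sum_{i=1}^n\left(\frac1q-\frac1{q_i}\right)z_iz_i^*\right\Vert
	\leq\Vert W\Vert\max_{1\leq i\leq n}\left|\frac1q-\frac1{q_i}\right|,
\end{align*}
so \eqref{eq:residual} follows from \eqref{eq:forms}, \eqref{eq:norm}, and $\min_{\mathcal R}q>0$.\qed

\subsection{Proof of Corollary~\ref{cor:weights}}
\label{sec:proof_weights}

In Sections~\ref{sec:proof_AP} and \ref{sec:proof_Chen}, \eqref{eq:sandwich} holds with $X$ the estimator and $S$ equal to $\hat S_N$ or $\check S_N/s$, where $\delta$ and $s-1$ are $o(1)$ uniformly in $\rho$. Inverting it gives $(1-\delta)S^{-1}\preceq X^{-1}\preceq(1+\delta)S^{-1}$. By \eqref{eq:forms}, $\frac1Nz_i^*X^{-1}z_i=\gamma f+o(1)$ uniformly in $\rho$. It remains to divide by $\frac1N\Vert z_i\Vert^2=1+o(1)$ and to note that the ratio is unchanged when $z_i$ is replaced by $x_i$.\qed

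\end{document}
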